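# A Short Proof of Local Superlinear Convergence for a Composite Step Method with Inexact Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local convergence theorem of Schaller, Schiela and Stöcklein for an inexact composite step method in Hilbert space. Suppose that iterates and multipliers tend to a regular second order sufficient point and that all substeps satisfy their linearized constraints exactly. Suppose also that the normal steps and second order corrections have bounded relative errors, that the tangential error vanishes relative to the Newton step, and that the nonnegative Lipschitz estimates stay bounded. Then the damped iteration converges superlinearly. One comparison of two model values replaces the analysis of the tangential damping factor. We also derive the boundedness of the estimates from the original Lipschitz conditions, and show by example that the damping factor need not tend to one.

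**AMS MSC 2000:** 49M37, 90C55, 90C06

**Keywords:** composite step methods, inexact SQP methods, cubic regularization, superlinear convergence

## 1. Introduction

Let $X$ be a real Hilbert space and $P$ a reflexive space, and let $f:X\to\mathbb R$ and $c:X\to P^\star$ have continuous second Fréchet derivatives. Our subject is the problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$

in which the constraint is typically a partial differential equation. With the Lagrangian $L(x,p)=f(x)+pc(x)$, the Newton step $\Delta x$ for the optimality conditions is given by

$$\begin{pmatrix}L_{xx}(x,p)&c'(x)^\star\\ c'(x)&0\end{pmatrix}\begin{pmatrix}\Delta x\\ \Delta p\end{pmatrix}+\begin{pmatrix}L_x(x,p)\\ c(x)\end{pmatrix}=0. \tag{2}$$

The method of Lubkoll, Schiela and Weiser [9] writes $\Delta x$ as the sum of a normal and a tangential step. The first is damped by a factor $\nu$, following the affine covariant strategy of [6]. The second is damped by a factor $\tau$, found by minimizing a cubic model of the kind used in [3]. A second order correction completes the update.

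Schaller, Schiela and Stöcklein [10] compute all these steps inexactly. Their main result [10, Theorems 6.3 and 6.9] states that local superlinear convergence survives, although only the tangential step has to be computed with increasing relative accuracy. Their proof adapts the one in [9]. It compares the Newton steps for two multipliers, compares the inexact substeps with the exact orthogonal ones, and solves the optimality condition of the line search for $\tau$. From there it argues that $\nu,\tau\to1$ and reassembles the step.

Among related results, Schiela and Ortiz [11] carry the method of [9] and its local analysis over to manifolds. Dimou and O'Neill [7] obtain local quadratic convergence for a cubic composite step method in $\mathbb R^n$ by an inexact Newton argument. Their normal steps remain orthogonal to $\ker c'(x)$, which is the property that is lost in [10].

Our proof never computes $\tau$. Near the solution, the undamped inexact step is one of the candidates in the line search, so the selected step has a model value that is no larger. The quadratic model grows quadratically around $\Delta x$ on the linearized feasible set. Hence the selected step is close to $\Delta x$. This makes the comparison with exact tangential steps, the formula for $\tau$ and the reassembly unnecessary. It also closes a gap, because the intermediate claim $\tau\to1$ of [10, Lemma 6.7] can fail under its hypotheses (Example 4.2).

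The ingredients are classical. Bounding a distance by comparing energies is the idea behind Céa's lemma [4] in the symmetric case. Measuring a step against the Newton step goes back to Dennis and Moré [5]. Lemma 3.1 is a Hilbert space form of the known primal convergence of SQP methods, cf. [1, 2, 8]. Our contribution is the use of the energy comparison for the damped inexact composite step, together with the example. Beyond elementary calculus, the proofs use only the open mapping theorem and the Lax–Milgram lemma.

## 2. Definition of the steps

This section fixes the setting and recalls the method of [10]. Throughout, $(x_\star,p_\star)$ is an *SSC-point*. This means that $c(x_\star)=0$, that $L_x(x_\star,p_\star)=0$, that $A_\star:=c'(x_\star)$ is surjective, and that for some $\alpha>0$

$$L_{xx}(x_\star,p_\star)(v,v)\ge2\alpha\|v\|^2\qquad\forall v\in\ker A_\star. \tag{3}$$

### 2.1. Newton step and quadratic model

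At a point $(x,p)$ we abbreviate $A:=c'(x)$ and $H:=L_{xx}(x,p)$, and set

$$F:=\{v\in X: c(x)+Av=0\},\qquad q(v):=f(x)+f'(x)v+\tfrac12H(v,v).$$

If $A$ is surjective, $A^-r$ denotes the solution of $Av=r$ of least norm.

**Lemma 2.1.** *There is $\beta>0$ such that, for all $(x,p)$ near $(x_\star,p_\star)$, the operator $A$ is surjective and*

$$\|A^-\|\le\beta,\qquad\|H\|\le\beta,\qquad H(v,v)\ge\alpha\|v\|^2\quad\forall v\in\ker A. \tag{4}$$

*Moreover, there is exactly one $\Delta x\in F$ such that $q'(\Delta x)$ vanishes on $\ker A$, and*

$$\frac\alpha2\|v-\Delta x\|^2\le q(v)-q(\Delta x)\le\frac\beta2\|v-\Delta x\|^2\qquad\forall v\in F. \tag{5}$$

*Proof.* The operator $R:=A_\star^-$ is bounded by the open mapping theorem. As $(x,p)\to(x_\star,p_\star)$, we have $AR\to I$ and $H\to L_{xx}(x_\star,p_\star)$. Thus $R(AR)^{-1}$ is a uniformly bounded right inverse of $A$, and the first two bounds follow.

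For a unit vector $v\in\ker A$, the vector $v+R(A-A_\star)v$ lies in $\ker A_\star$, at distance at most $\|R\|\|A-A_\star\|$ from $v$. So (3) gives $H(v,v)\ge2\alpha-o(1)$ uniformly in $v$.

The Lax–Milgram lemma on $\ker A$ now provides $\Delta x$. For $v\in F$ we have $q(v)-q(\Delta x)=\frac12H(v-\Delta x,v-\Delta x)$, which yields (5). $\square$

Testing the first row of (2) with $\ker A$ shows that this $\Delta x$ is the Newton step.

### 2.2. Inexact substeps

The linear solver in [10] satisfies the linearized constraints exactly, so the errors in the substeps lie in $\ker A$. We use no other structural property of the solver.

The exact normal step $\Delta n_{\rm ex}:=-A^-c(x)$ is the shortest element of $F$. The computed normal step is some $\Delta n\in F$. The tangential step belonging to it minimizes $q(\Delta n+\cdot)$ over $\ker A$, so it equals $\Delta t:=\Delta x-\Delta n$. It is computed with an error $\Delta t_{\rm err}\in\ker A$. The undamped inexact step is therefore

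$$d:=\Delta n+\Delta t+\Delta t_{\rm err}=\Delta x+\Delta t_{\rm err}\in F.$$

Given a step $\delta x$, the exact second order correction, or simplified normal step, is

$$\delta s_{\rm ex}:=-A^-\big(c(x+\delta x)-c(x)-A\delta x\big),$$

and the computed one is some $\delta s\in\delta s_{\rm ex}+\ker A$. The accuracy requirement on the two normal steps is

$$\|\Delta n-\Delta n_{\rm ex}\|\le\gamma\|\Delta n_{\rm ex}\|,\qquad\|\delta s-\delta s_{\rm ex}\|\le\gamma\|\delta s_{\rm ex}\|, \tag{6}$$

where $\gamma$ is fixed and need not be small. Since $\Delta x\in F$, the first inequality implies

$$\|\Delta n\|\le(1+\gamma)\|\Delta x\|. \tag{7}$$

### 2.3. Damping

Fix parameters $\Theta_{\rm aim},\rho_{\rm elbow}\in\,]0,1[$. Two Lipschitz estimates $[\tilde\omega_c]\ge0$ and $[\omega_f]\ge0$ determine a trust region radius, the normal damping factor and a cubic model:

$$\Gamma:=\frac{2\Theta_{\rm aim}}{[\tilde\omega_c]},\qquad\nu:=\min\Big\{1,\frac{\rho_{\rm elbow}\Gamma}{\|\Delta n\|}\Big\},\qquad m(v):=q(v)+\frac{[\omega_f]}6\|v\|^3.$$

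Quotients with denominator zero are read as $+\infty$. With $\delta n:=\nu\Delta n$, the damped step is

$$\delta x:=\delta n+\tau(\Delta t+\Delta t_{\rm err}),\qquad\text{where }\tau\text{ minimizes }m(\delta x)\text{ subject to }\|\delta x\|\le\Gamma. \tag{8}$$

Here $\tau$ may range over $\mathbb R$ or over any closed interval containing $[0,1]$. The new point is

$$x^+:=x+\delta x+\delta s.$$

This is the update analyzed in [10, Section 6]. As there, the safeguard of [10, Algorithm 4] that discards a tangential step is not part of the local theorem.

## 3. Local convergence analysis

We consider any sequence $(x_k,p_k)\to(x_\star,p_\star)$ and omit the index $k$. We write $a=o(b)$ if $\|a\|\le\varepsilon_kb$ for large $k$, with $\varepsilon_k\to0$.

### 3.1. The Newton step

**Lemma 3.1.** *It holds that $x+\Delta x-x_\star=o(\|x-x_\star\|)$. In particular, $\|\Delta x\|=O(\|x-x_\star\|)\to0$.*

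*Proof.* Let $h:=x_\star-x$. Both $c'(x+th)-A$ and $L_{xx}(x+th,p_\star)-H$ tend to zero, uniformly in $t\in[0,1]$. Since $c(x_\star)=0$ and $L_x(x_\star,p_\star)=0$, integration over $t$ gives

$$c(x)+Ah=o(\|h\|),\qquad L_x(x,p_\star)+Hh=o(\|h\|).$$

Hence $w:=h-A^-(c(x)+Ah)\in F$ satisfies $w-h=o(\|h\|)$. For $v:=w-\Delta x\in\ker A$ we have $q'(\Delta x)v=0$ and $p_\star Av=0$, so

$$\alpha\|v\|^2\le H(v,v)=q'(w)v=\big(L_x(x,p_\star)+Hw\big)v=o(\|h\|)\,\|v\|.$$

Therefore $\Delta x-h=(w-h)-v=o(\|h\|)$. $\square$

### 3.2. The inexact and damped step

**Theorem 3.2.** *Let $(x_k,p_k)$ converge to the SSC-point $(x_\star,p_\star)$, let the steps be defined as in Section 2, and assume $\Delta t_{\rm err}=o(\|\Delta x\|)$.*

*(i) For any choice of normal steps $\Delta n\in F$,*

$$\|x+d-x_\star\|=o(\|x-x_\star\|).$$

*(ii) Assume in addition that (6) holds and that the nonnegative estimates $[\tilde\omega_c]$ and $[\omega_f]$ are bounded. Then $\nu=1$ for large $k$, and*

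$$\|\delta x-\Delta x\|=o(\|\Delta x\|),\qquad\|\delta s\|=o(\|\Delta x\|). \tag{9}$$

*Consequently,*

$$\|\Delta x-(x^+-x)\|=o(\|\Delta x\|),\qquad\|x^+-x_\star\|=o(\|x-x_\star\|). \tag{10}$$

*In particular, if $x_{k+1}=x_k^+$, the convergence is Q-superlinear.*

*Proof.* Since $d-\Delta x=o(\|\Delta x\|)$, part (i) follows from Lemma 3.1.

In part (ii), $\Gamma$ is bounded away from zero, while $d\to0$ and, by (7), $\Delta n\to0$. So for large $k$ we have $\nu=1$, hence $\delta x\in F$, and the value $\tau=1$ is admissible in (8). This gives

$$q(\delta x)\le m(\delta x)\le m(d)=q(d)+\frac{[\omega_f]}6\|d\|^3.$$

Subtracting $q(\Delta x)$ and applying (5) on both sides, we obtain

$$\frac\alpha2\|\delta x-\Delta x\|^2\le\frac\beta2\|\Delta t_{\rm err}\|^2+\frac{[\omega_f]}6\|d\|^3=o(\|\Delta x\|^2).$$

This is the first claim in (9), and it shows $\|\delta x\|=O(\|\Delta x\|)\to0$. The second claim follows from (4), (6) and the continuity of $c'$ at $x_\star$:

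$$\|\delta s\|\le(1+\gamma)\beta\,\|c(x+\delta x)-c(x)-A\delta x\|=o(\|\delta x\|).$$

Finally, (9) and Lemma 3.1 imply (10). $\square$

**Remark 3.3.** The sequence is arbitrary, so part (i) is a statement about the limit $x\to x_\star$ and gives [10, Theorem 6.3]. Convergence of the multipliers is a hypothesis there as well. Part (ii) gives [10, Corollary 6.6, Lemma 6.8 and Theorem 6.9], and the hypothesis made there that the Newton steps tend to zero is supplied by Lemma 3.1. The two conditions in (6) are those of [10, Lemma 6.5 and Theorem 4.1]. Boundedness of the estimates is also used in [10], where it rests on the Lipschitz conditions of Theorem 4.1. We derive it from the same conditions in Proposition 4.1.

**Remark 3.4.** By (7) we have $\|\Delta t\|\le(2+\gamma)\|\Delta x\|$. Under (6), the condition on the tangential error therefore holds whenever $\Delta t$ is computed with a relative tolerance that tends to zero.

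## 4. Behavior of the algorithmic parameters

The proof of Theorem 3.2 is complete and does not depend on how the estimates are chosen. In this section we verify that the rules of [10] keep them bounded, and then turn to the factor $\tau$.

### 4.1. Lipschitz estimates

After each trial step $\delta x\ne0$, whether accepted or not, the estimates are reset to

$$[\tilde\omega_c]:=\frac{2\|\delta s\|}{\|\delta x\|^2},\qquad[\omega_f]:=\frac{6\max\{E,0\}}{\|\delta x\|^3},\qquad E:=f(x^+)-q(\delta x)-L_x(x,p)\delta s. \tag{11}$$

These are the rules [10, (29) and (33)], with the sign of the regularization weight made explicit. A negative weight has to be excluded, since (8) would have no solution over $\mathbb R$ for $\Gamma=\infty$ and a nonzero search direction.

In [10], the term $L_x(x,p)\delta s$ is written as $\varepsilon_1^{p_x}\delta s-\varepsilon_1^{\delta s}g$. Here $g\in\ker A$, and the residuals are $\varepsilon_1^{p_x}=\langle g,\cdot\rangle+L_x(x,p)$ and $\varepsilon_1^{\delta s}=\langle\delta s,\cdot\rangle+A^\star\lambda$ with some $\lambda\in P$. Substitution shows that the two expressions agree.

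**Proposition 4.1.** *Let the iterates $(x_k,p_k)$ converge to the SSC-point, with finitely many trial steps at each iterate, all satisfying (6). Assume that there are constants $\omega_c,\omega_L,\omega_{f'}$ such that, at all iterates and for all $v\in X$,*

$$\begin{aligned}\|A^-(c'(x+v)-A)v\|&\le\omega_c\|v\|^2,\\ |(L_{xx}(x+v,p)-H)(v,v)|&\le\omega_L\|v\|^3,\\ \|f'(x+v)-f'(x)\|&\le\omega_{f'}\|v\|.\end{aligned} \tag{12}$$

*Then the estimates produced by (11) are bounded.*

*Proof.* Integrating the first condition along $\delta x$ gives $\|\delta s_{\rm ex}\|\le\frac{\omega_c}2\|\delta x\|^2$, so $[\tilde\omega_c]\le(1+\gamma)\omega_c$. Because $-A\delta s=c(x+\delta x)-c(x)-A\delta x$, the number $E$ is a sum of two Taylor remainders:

$$\begin{aligned}E={}&\Big(L(x+\delta x,p)-L(x,p)-L_x(x,p)\delta x-\tfrac12H(\delta x,\delta x)\Big)\\&+\Big(f(x+\delta x+\delta s)-f(x+\delta x)-f'(x)\delta s\Big).\end{aligned}$$

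Thus $|E|\le\frac{\omega_L}6\|\delta x\|^3+\omega_{f'}(\|\delta x\|+\|\delta s\|)\|\delta s\|$, and the new value of $[\omega_f]$ is at most $C(1+\|\delta x\|)$ for a constant $C$.

It remains to bound the trial steps for large $k$. By (7) and Lemma 3.1, neither of which involves the estimates, $\delta n\to0$. Since $\tau=0$ is admissible in (8), we have $m(\delta x)\le m(\delta n)$. Hence $\|\delta x\|\le\|\delta n\|$ or $q(\delta x)\le q(\delta n)$. In the second case, $v:=\delta x-\delta n\in\ker A$ satisfies $q'(\delta n)v+\frac\alpha2\|v\|^2\le0$. Then $\|v\|\le\frac2\alpha\|f'(x)+H\delta n\|$, which is bounded. $\square$

### 4.2. Tangential damping factor

Under the assumptions of Theorem 3.2(ii), we have for large $k$

$$(\tau-1)(\Delta t+\Delta t_{\rm err})=\delta x-d=o(\|\Delta x\|).$$

So $\tau\to1$ along every subsequence on which $\Delta t\ne0$ and $\|\Delta x\|=O(\|\Delta t\|)$. Without such a restriction this can fail, even if the tangential steps are exact and the relative errors in (6) tend to zero.

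**Example 4.2.** For $x=(y,z)$ in the Euclidean plane let $f(x)=\frac12y^2$ and $c(x)=z+z^2$. The origin is an SSC-point with $p_\star=0$. We use $p=0$, which is the exact least squares multiplier. The conditions (12) hold for $z\ge0$. Suppose that $z>0$ is sufficiently small and

$$0<y\le z^2,\qquad0<[\omega_f]\le1,\qquad0\le[\tilde\omega_c]\le3. \tag{13}$$

With $n:=-(z+z^2)/(1+2z)$ we have $F=\mathbb R\times\{n\}$, $\Delta n_{\rm ex}=(0,n)$ and $\Delta x=(-y,n)$. The unique minimizer $(u,n)$ of $m$ on $F$ satisfies

$$\sigma:=y+u=-\frac{[\omega_f]}2\|(u,n)\|\,u.$$

Hence $-y<u<0$ and $0<\sigma=O(z^3)$.

Choose $\Delta n:=(u+\sigma,n)$, which has relative error $O(z)$, and $\Delta t_{\rm err}:=0$. Then $\nu=1$ and $\Delta t=(-2\sigma,0)$. Since $\Delta n+\frac12\Delta t=(u,n)$ lies in the trust region, the line search returns $\tau=\frac12$.

The exact correction is $\delta s_{\rm ex}=(0,-n^2/(1+2z))$. Choose $\delta s:=\delta s_{\rm ex}-(b,0)$ with $b\in\,]0,\sigma[$, which again has relative error $O(z)$. Then

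$$y^+=\sigma-b>0,\qquad0<z^+=\frac{z^2-n^2}{1+2z}=O(z^3),$$

and we take $b$ so close to $\sigma$ that $y^+\le(z^+)^2$. The step passes both acceptance tests of [10], because $\|\delta s\|/\|\delta x\|=O(z)$ and $f(x^+)<m(\delta x)<m(\delta n)$. In (11) we find $E=b|u|+\frac12b^2$, so the new estimates satisfy $0<[\omega_f]=O(z^2)$ and $[\tilde\omega_c]=2+O(z)$.

Thus (13) holds again at $x^+$, and the construction can be repeated. The iterates converge superlinearly to the origin, with $\tau=\frac12$ in every iteration.

The argument for [10, Lemma 6.7] needs $[\omega_f]\|\delta x\|\|\Delta n-\Delta n_{\rm ex}\|$ to be small compared with $\|\Delta t\|$. In the example these two quantities have the same order. Theorem 3.2 shows that the main result of [10] holds nevertheless.
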